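\documentclass[10pt]{article}
\usepackage[margin=2.05cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Transition times in multi-channel CSMA networks:\\ a short proof from one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Markov model of a finite multi-channel CSMA network with arbitrary conflict graphs, activation rate $\nu$ and deactivation rate $1$. Zocca proved that the expected time to go from a state with the maximum number of active nodes to a set of other such states is $\nu^{\Delta-1+o(1)}$ as $\nu\to\infty$, where $\Delta$ is the communication height. We give a short, self-contained proof. Summing the first-jump equations over a set of states yields a single identity, and two choices of that set yield the upper and the lower bound. The bounds have explicit constants and hold for every $\nu\ge1$. The proof needs no effective resistances, Green functions, variational principles or exit-time estimates.
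\end{abstract}

\section{Introduction}
\label{sec:intro}
In a wireless network running the Carrier-Sense Multiple-Access (CSMA) algorithm, a node waits for a random time and then transmits, unless it senses a conflicting transmission. When the waiting times are short, the network is nearly always in a \textit{dominant state}, one with as many active nodes as possible. Moving from one dominant state to another can take very long, and in the meantime some nodes are shut out. This is known as \textit{temporal starvation}~\cite{KL}.

Zocca~\cite{Z} determined the timescale of these transitions for finite networks with several channels, each with its own conflict graph. Suppose that waiting and transmission times are exponential with rates $\nu$ and $1$. By~\cite[Theorem 5.1]{Z}, the expected transition time from a dominant state $s$ to a set $D$ of other dominant states is $\nu^{\Delta(s,D)-1+o(1)}$ as $\nu\to\infty$. Here $\Delta(s,D)$ is the unavoidable drop in the number of active nodes along the way.

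The proof in~\cite{Z} passes to discrete time and expresses the expected hitting time through an effective resistance and a sum of hitting probabilities. It then imports from~\cite{HNT} a comparison between the effective resistance and a min-max over paths; see also~\cite[Section 4]{BL}. We know of two short alternatives that can be assembled from standard results. The first compares the hitting time with the effective resistance by means of the commute-time identity and the Green function, and then estimates that resistance by Thomson's principle and the Nash-Williams inequality~\cite{AF,LP}. The second combines a renewal bound for the commute time across an edge~\cite[Chapter 3]{AF} with a separate estimate for the probability of an early exit from the valley around $s$, as in the pathwise approach to metastability~\cite{OV,NZB}.

All these routes estimate an auxiliary quantity and then relate it to the expected hitting time. We show that this step can be omitted, because both bounds can be read off the linear equations for the expected hitting times themselves. The paper contains the following.
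\begin{itemize}
\item We prove Zocca's theorem in full from one identity,~\eqref{eq:cut} below. The only inputs are detailed balance, the finiteness of expected hitting times in a finite irreducible chain, and conditioning on the first jump.
\item From the same identity we recover the mixing time lower bound of~\cite[Theorem 6.1]{Z}, for networks with at least two dominant states and accuracy $\e<1/2$.
\item We deduce the transition exponent for heterogeneous activation rates of the form $\nu^{w+o(1)}$, where $w$ may depend on the node and the channel.
\end{itemize}

The ingredients are classical. Viewing expected hitting times as the potential of a flow with a source at every state goes back at least to Chandra, Raghavan, Ruzzo, Smolensky and Tiwari~\cite{CRRST}, and is also the fluid model of Aldous and Fill~\cite[Chapter 3]{AF}. Our upper bound uses the familiar fact that no edge of a potential flow carries more than the total flow. Our lower bound adapts the cut argument for augmenting paths of large capacity from Edmonds and Karp~\cite{EK}. Both are proved below. What we contribute is the observation that, applied to this one flow, they already give the whole theorem. The estimates themselves follow, up to constants, from the results cited above.

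Section~\ref{sec:model} describes the model. Section~\ref{sec:hit} contains the main theorem and its complete proof. Sections~\ref{sec:mix} and~\ref{sec:gen} treat mixing times and heterogeneous rates.

\section{Model description}
\label{sec:model}
The network has nodes $V=\{1,\dots,N\}$ and channels $1,\dots,C$. Interference on channel $c$ is given by a conflict graph $G_c=(V,E_c)$, and these graphs may differ. An \textit{activity state} is a vector $x\in\{0,1,\dots,C\}^N$, where $x_i=0$ means that node $i$ is inactive and $x_i=c$ that it transmits on channel $c$. The state is \textit{feasible} if there are no channel $c$ and edge $(i,j)\in E_c$ with $x_i=x_j=c$. Let $\cX$ be the set of feasible states and $a(x)$ the number of active nodes in $x$.

Two feasible states are \textit{adjacent} if one arises from the other by activating a single inactive node. We write $n$ for the number of states and $m$ for the number of unordered pairs of adjacent states. Neither depends on $\nu$. The activity process $\{X(t)\}_{t\ge0}$ is the Markov process on $\cX$ with rates
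\[
q(x,y)=\begin{cases}
\nu & \text{if $x,y$ are adjacent and } a(y)=a(x)+1,\\
1 & \text{if $x,y$ are adjacent and } a(y)=a(x)-1,\\
0 & \text{otherwise.}
\end{cases}
\]
It is irreducible, since every state communicates with the state in which all nodes are inactive. Let $\pi(x):=Z^{-1}\nu^{a(x)}$, where $Z$ makes the total mass equal to $1$. For adjacent $x,y$,
\begin{equation}
\label{eq:db}
\pi(x)\,q(x,y)=Z^{-1}\nu^{1+\min\{a(x),\,a(y)\}}.
\end{equation}
The right-hand side is symmetric in $x$ and $y$, so the process is reversible with stationary distribution $\pi$.

Put $\cA:=\max_{x\in\cX}a(x)$, and let $\cD:=\{x\in\cX: a(x)=\cA\}$ be the set of \textit{dominant states}. For $\nu\ge1$ these states maximize $\pi$, so $\pi(s)\ge 1/n$ for all $s\in\cD$.

\section{Transition times and temporal starvation}
\label{sec:hit}
For a nonempty set $D\subseteq\cX$, let $\tau_{x,D}:=\inf\{t\ge0: X(t)\in D\}$ for the process started at $x$. A \textit{path} $\omega:x\to D$ is a finite sequence of states that starts at $x$, ends in $D$, and has adjacent consecutive terms. The ordered pairs of consecutive terms are its \textit{steps}. The \textit{communication height} is
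\[
\Delta(x,D):=\min_{\omega:x\to D}\ \max_{z\in\omega}\,\bigl(\cA-a(z)\bigr).
\]

\begin{theorem}[Transition times from a dominant state]
\label{thm:hit}
Let $s\in\cD$ and let $D\subseteq\cX\setminus\{s\}$ be nonempty. For every $\nu\ge1$,
\begin{equation}
\label{eq:main}
\frac1m\,\nu^{\Delta(s,D)-1}\ \le\ \E\tau_{s,D}\ \le\ n^2\,\nu^{\Delta(s,D)-1}.
\end{equation}
In particular, $\lim_{\nu\to\infty}\log_\nu\E\tau_{s,D}=\Delta(s,D)-1$.
\end{theorem}

For $D\subseteq\cD\setminus\{s\}$, the last assertion is~\cite[Theorem 5.1]{Z}. Before giving the proof, we recall how it measures starvation. Suppose that node $i$ is active in some dominant states but not in all, and let $\cS(i)$ be the set of those in which it is active. Its \textit{starvation index}~\cite{Z} is $\Upsilon_i:=\max_{s\in\cD\setminus\cS(i)}\Delta(s,\cS(i))$. By~\eqref{eq:main}, the expected time to reach $\cS(i)$ from the worst dominant state lies between $\nu^{\Upsilon_i-1}/m$ and $n^2\nu^{\Upsilon_i-1}$.

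\subsection{Proof of the transition time bounds}
The argument applies to any reversible process, if we call two distinct states $x,y$ adjacent when $q(x,y)>0$. For such states, and for $s\notin D$, define
\[
r(x,y):=\frac1{\pi(x)\,q(x,y)},\qquad
\Psi(s,D):=\min_{\omega:s\to D}\ \max_{(x,y)\text{ step of }\omega} r(x,y).
\]
The quantity $\Psi$ is called the critical resistance in~\cite{HNT,Z}. We use only its definition.

\begin{lemma}
\label{lem:key}
Consider an irreducible reversible Markov process with $n<\infty$ states and $m$ unordered pairs of adjacent states. For every nonempty set $D$ of states and every state $s\notin D$,
\[
\frac{\pi(s)}{m}\,\Psi(s,D)\ \le\ \E\tau_{s,D}\ \le\ n\,\Psi(s,D).
\]
\end{lemma}

\begin{proof}
The function $u(x):=\E\tau_{x,D}$ is finite and nonnegative, and it vanishes on $D$. Conditioning on the first jump gives
\begin{equation}
\label{eq:first}
\sum_y q(x,y)\bigl(u(x)-u(y)\bigr)=1,\qquad x\notin D.
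\end{equation}
Put $F(x,y):=\pi(x)q(x,y)\bigl(u(x)-u(y)\bigr)$, so that $u(x)-u(y)=r(x,y)F(x,y)$ for adjacent $x,y$. By reversibility, $F(y,x)=-F(x,y)$. Multiply~\eqref{eq:first} by $\pi(x)$ and sum over $x$ in a set $S$ disjoint from $D$. The terms with $y\in S$ cancel in pairs, leaving
\begin{equation}
\label{eq:cut}
\sum_{x\in S,\ y\notin S}F(x,y)=\pi(S)\qquad\text{whenever } S\cap D=\emptyset .
\end{equation}

\textit{Upper bound.} Let $x,y$ be adjacent with $u(x)>u(y)$, and take $S=\{z: u(z)\ge u(x)\}$. This set is disjoint from $D$, because $u(x)>0$. All terms in~\eqref{eq:cut} are nonnegative and $F(x,y)$ is one of them, so $F(x,y)\le\pi(S)\le1$. Hence $u(x)-u(y)\le r(x,y)$, and this also holds trivially when $u(x)\le u(y)$. Sum this inequality along a path attaining $\Psi(s,D)$, chosen without repeated states. It has fewer than $n$ steps, so $u(s)\le n\,\Psi(s,D)$.

\textit{Lower bound.} Call a step $(x,y)$ \textit{heavy} if $F(x,y)\ge\pi(s)/m$. Take $S$ to consist of $s$ and all states reachable from $s$ by heavy steps. At most $m$ steps leave $S$ and none of them is heavy, so the sum in~\eqref{eq:cut} is strictly less than $\pi(s)\le\pi(S)$. Therefore $S$ meets $D$, that is, some path from $s$ to $D$ has only heavy steps. Along this path $u$ decreases from $u(s)$ to $0$, and some step $(x,y)$ has $r(x,y)\ge\Psi(s,D)$. Thus
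\[
u(s)\ \ge\ u(x)-u(y)\ =\ r(x,y)F(x,y)\ \ge\ \Psi(s,D)\,\pi(s)/m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
Since $\pi(s)=Z^{-1}\nu^{\cA}$, equation~\eqref{eq:db} gives
\[
\pi(s)\,r(x,y)=\nu^{\max\{\cA-a(x),\,\cA-a(y)\}-1}.
\]
Every state of a path from $s$ to $D$ is an endpoint of one of its steps. As $\nu\ge1$, maximizing over steps and minimizing over paths gives $\pi(s)\Psi(s,D)=\nu^{\Delta(s,D)-1}$. Now~\eqref{eq:main} follows from Lemma~\ref{lem:key} and $\pi(s)\ge1/n$.
\end{proof}

\section{Mixing time of the activity process}
\label{sec:mix}
Write $P^t(x,\cdot)$ for the law of $X(t)$ when $X(0)=x$. The \textit{mixing time} is
\[
\tm(\e,\nu):=\inf\Bigl\{t\ge0:\ \max_{x\in\cX}\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\le\e\Bigr\}.
\]

\begin{theorem}[Lower bound on the mixing time]
\label{thm:mix}
Suppose that $|\cD|\ge2$, and let $\Gamma:=\max_{s,s'\in\cD}\Delta(s,\{s'\})$. For every $\e\in(0,1/2)$ and $\nu\ge1$,
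\[
\tm(\e,\nu)\ \ge\ \frac{1-2\e}{mn}\,\nu^{\Gamma-1}.
\]
In particular, $\liminf_{\nu\to\infty}\log_\nu\tm(\e,\nu)\ge\Gamma-1$.
\end{theorem}

The asymptotic bound is obtained in~\cite[Theorem 6.1]{Z} from a conductance inequality. We deduce it from Theorem~\ref{thm:hit} by a direct comparison of hitting and mixing times. Comparisons of this kind go back to Aldous~\cite{A}.

\subsection{Proof of the mixing time bound}
Choose distinct $s,s'\in\cD$ attaining $\Gamma$, and let $u(x):=\E\tau_{x,\{s'\}}$. Let $M$ be the maximum of $u$, attained at $x^*$. By Theorem~\ref{thm:hit}, $M\ge u(s)\ge\nu^{\Gamma-1}/m$.

Let $Lu(x):=\sum_y q(x,y)(u(y)-u(x))$. Equation~\eqref{eq:first} says that $Lu(x)=-1$ for $x\ne s'$. Identity~\eqref{eq:cut} with $S=\cX\setminus\{s'\}$ says that $\pi(s')Lu(s')=1-\pi(s')$. Integrating $\frac{d}{dt}P^tu=P^tLu$ therefore gives
\[
P^tu(x)=u(x)-t+\frac1{\pi(s')}\int_0^tP^v(x,s')\,dv,\qquad x\in\cX,
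\]
and hence $P^tu(x^*)-P^tu(s')\ge M-t/\pi(s')$. If $P^t(x^*,\cdot)$ and $P^t(s',\cdot)$ are both within $\e$ of $\pi$, the left-hand side of this inequality is at most $2\e M$, because $0\le u\le M$. So $t\ge(1-2\e)\pi(s')M$, and $\pi(s')\ge1/n$ completes the proof. \qed

\section{Model generalizations}
\label{sec:gen}
Lemma~\ref{lem:key} also covers the heterogeneous rates discussed in~\cite[Section 7]{Z}. Let node $i$ activate on channel $c$ at rate $f_{i,c}(\nu)>0$, and keep the deactivation rates equal to $1$. Assume that the limits $w_{i,c}:=\lim_{\nu\to\infty}\log_\nu f_{i,c}(\nu)$ exist and are finite. Put
\[
\widetilde a(x):=\sum_{i:\,x_i\ne0}w_{i,x_i},\qquad \widetilde{\cA}:=\max_{x\in\cX}\widetilde a(x).
\]
For adjacent $x,y$, let $x\vee y$ be the one with more active nodes. Then, for every $s$ with $\widetilde a(s)=\widetilde{\cA}$ and every nonempty $D\subseteq\cX\setminus\{s\}$,
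\begin{equation}
\label{eq:het}
\lim_{\nu\to\infty}\log_\nu\E\tau_{s,D}
=\min_{\omega:s\to D}\ \max_{(x,y)\text{ step of }\omega}\bigl(\widetilde{\cA}-\widetilde a(x\vee y)\bigr).
\end{equation}
To see this, note that detailed balance holds with $\pi(x)$ proportional to $\prod_{i:\,x_i\ne0}f_{i,x_i}(\nu)$. Hence $\log_\nu\pi(x)\to\widetilde a(x)-\widetilde{\cA}$, and $r(x,y)=1/\pi(x\vee y)$. Since $\log_\nu\pi(s)\to0$, the lemma gives $\log_\nu\E\tau_{s,D}-\log_\nu\Psi(s,D)\to0$. The minimum defining $\Psi$ can be restricted to the finitely many paths without repeated states. The limit therefore commutes with the min-max, which proves~\eqref{eq:het}.

When all weights equal $1$, the right-hand side of~\eqref{eq:het} is $\Delta(s,D)-1$. For other weights it need not equal the weighted communication height minus one. For example, take two conflicting nodes on one channel, both activating at rate $\nu^2$. The weighted height between the two dominant states is $2$, while the expected transition time is $2+\nu^{-2}$.

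\section{Conclusions}
The timescale of transitions between dominant states follows from applying identity~\eqref{eq:cut} twice. Applied to a level set of the expected hitting time, it shows that no step carries flow greater than $1$. Applied to a reachable set, it produces a path to the target on which every step carries flow at least $\pi(s)/m$. For a dominant state $s$ and $\nu\ge1$, these two amounts differ by a factor of at most $mn$, and this determines the exponent. The constants depend on the size of the state space, so the bounds are suited to a fixed network with a large activation rate.

\begin{thebibliography}{99}
\bibitem{A} D.~Aldous. Some inequalities for reversible Markov chains. \textit{J. London Math. Soc. (2)}, 25:564--576, 1982.

\bibitem{AF} D.~Aldous and J.~A. Fill. \textit{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002, recompiled 2014.

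\bibitem{BL} J.~Beltr\'an and C.~Landim. Metastability of reversible finite state Markov processes. \textit{Stochastic Process. Appl.}, 121, 2011. arXiv:1009.4090.

\bibitem{CRRST} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari. The electrical resistance of a graph captures its commute and cover times. \textit{Comput. Complexity}, 6(4):312--340, 1996.

\bibitem{EK} J.~Edmonds and R.~M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \textit{J. ACM}, 19(2):248--264, 1972.

\bibitem{HNT} F.~den Hollander, F.~R. Nardi, and S.~Taati. Metastability of hard-core dynamics on bipartite graphs. \textit{Electron. J. Probab.}, 23, 2018. arXiv:1710.10232.

\bibitem{KL} C.~Kai and S.~C. Liew. Temporal starvation in CSMA wireless networks. arXiv:1009.3415, 2010.

\bibitem{LP} R.~Lyons and Y.~Peres. \textit{Probability on Trees and Networks}. Cambridge University Press, 2016.

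\bibitem{NZB} F.~R. Nardi, A.~Zocca, and S.~C. Borst. Hitting time asymptotics for hard-core interactions on grids. \textit{J. Stat. Phys.}, 162, 2016. arXiv:1503.06757.

\bibitem{OV} E.~Olivieri and M.~E. Vares. \textit{Large Deviations and Metastability}. Cambridge University Press, 2005.

\bibitem{Z} A.~Zocca. Temporal starvation in multi-channel CSMA networks: an analytical framework. arXiv:1808.03602, 2018.
\end{thebibliography}

\end{document}
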